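\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title[Attainable velocities $p$-Stokes]{Attainable velocities of the three-dimensional $p$-Stokes equations with unknown ice rheology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Ice sheet models fit the rheology and the basal friction to one observed velocity field. We ask which velocities the rheology can produce on its own when the friction is prescribed. In three dimensions, every kinematically admissible Lipschitz velocity field that satisfies a strict energy inequality agrees on the whole boundary with an exact solution of the $p$-Stokes equations. The rheology is scalar and measurable, with positive lower and upper bounds that depend on the data. Without artificial diffusion, this characterizes the attainable surface values of Lipschitz boundary velocities by two conditions in which the friction does not appear. With artificial diffusion, the energy inequality describes exactly the $H^1$-closure of the states of smooth rheologies. We also give conditions under which Tikhonov regularization returns an asymptotically constant friction coefficient, whatever the true one is.

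\subsection*{Keywords}
Coefficient-to-state operator, non-uniqueness, isotropic realizability, convex integration, glaciology

\section{Introduction}
Neither the rheology $B$ of an ice sheet nor the friction coefficient $\tau$ at its bed can be observed on a large scale. Both are estimated from the surface velocity, see \cite{Petra,Babaniyi,Ranganathan}. Schmidt \cite{Schmidt} analyzed this joint estimation for the $p$-Stokes equations with an artificial diffusion $\mu_0>0$, and obtained a Tikhonov minimizer and the G\^ateaux derivative of the coefficient-to-state operator.

We study the range of this operator for fixed $\tau$. In other words, we ask whether a velocity measurement can ever rule out a friction coefficient if $B$ is unknown. One restriction is evident: gravity has to supply more power than friction and artificial diffusion consume. We prove the following converse statements for bounded Lipschitz domains in $\R^3$.
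\begin{itemize}
\item If an admissible Lipschitz velocity field satisfies this strict inequality, then its boundary values are attained exactly for some measurable $B$ with $B,1/B\in L^\infty$ (Theorem \ref{Main}). The bounds on $B$ depend on the data. For $\mu_0=0$, we obtain necessary and sufficient conditions for Lipschitz boundary velocities and for their restrictions to the surface (Corollary \ref{Surface}).
\item For $\mu_0>0$, the non-strict inequality describes the $H^1$-closure of the states of smooth positive rheologies. No regularity of the velocity is assumed (Theorem \ref{Closure}).
\item Near a part of the bed where the rheology and the strain rate are continuous and the latter does not vanish, a change of $\tau$ of small size $\eps$ is hidden exactly by a local change of $B$ of size $O(\sqrt\eps)$. This needs finitely many linear conditions, which are void if no nonzero rigid motion is tangent to that part of the bed (Theorem \ref{Local}).
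\end{itemize}
The first two statements have no counterpart for the scalar equation $\dv(a\nabla u)=0$, where testing with increasing functions of $u$ gives infinitely many inequalities.

That rheology and friction can compensate each other is well known in glaciology. It was studied numerically in \cite{Babaniyi,Ranganathan}, and by first-order perturbation theory in the recent work of Schelpe and Gudmundsson \cite{Schelpe}. Our results concern the nonlinear equations and friction coefficients that need not be close to each other. For a known viscosity, there are uniqueness results for the friction, see \cite{Boulakia} for the linear Stokes system.

Two lines of mathematical work are closest to ours. Briane \cite{Briane}, following \cite{BMT}, asked which strain fields solve the two-dimensional Stokes equations with some positive scalar viscosity. He obtained local and perturbative results without boundary conditions. Camar-Eddine and Seppecher \cite{CES} showed that, in three-dimensional linear elasticity, every objective, nonnegative, lower semicontinuous quadratic functional is a Mosco limit of isotropic ones. This suggests the flexibility found here, but it is a statement about limits in $L^2$ of compressible materials with unrestricted contrast. We attain the boundary data exactly with a single incompressible material of finite contrast, and we approximate strongly in $H^1$. We know of no earlier result of this type. The proof uses convex integration, see \cite{Nash,MS,DLS}. Its main new step is a redistribution of the dissipation that is uniform up to the boundary.

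Section \ref{Setting} contains the model and the plan of the proof. Sections \ref{Extension}, \ref{Transport} and \ref{Isotropic} carry out its three steps. We describe the range in Section \ref{Range} and draw consequences for the identification problem in Section \ref{Identification}. A short conclusion follows.

\section{The $p$-Stokes equations}\label{Setting}
Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with outer normal $n$. Its boundary is the disjoint union of measurable sets $\Gamma_a$ (the surface), $\Gamma_b$ (the sliding bed) and $\Gamma_d$, with $|\Gamma_d|>0$. We fix $1<s\le p\le2$, numbers $\delta,\mu_0\ge0$ and a constant vector $\rho g$. Let $Dv=(\nabla v+\nabla v^T)/2$ and
\[
S_\Omega(E)=(|E|^2+\delta^2)^{(p-2)/2}E,\qquad S_\Gamma(v)=(|v|^2+\delta^2)^{(s-2)/2}v,
\]
with value zero at the origin. We write $(\cdot,\cdot)$ for the integral of the pointwise scalar product over $\Omega$, and $\|\cdot\|$ for the $L^2(\Omega)$ norm. Other domains of integration appear as subscripts. We set
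\[
V_r=\{v\in W^{1,r}(\Omega)^3:\ \dv v=0,\ v|_{\Gamma_d}=0,\ (v\cdot n)|_{\Gamma_b}=0\}.
\]
The norm of $V_2$ is $\|\nabla v\|$. Let $V=V_2$ if $\mu_0>0$. If $\mu_0=0$, let $V=V_p$ and omit all terms containing $\mu_0$.

A \emph{rheology} is a positive function $B$ with $B,1/B\in L^\infty(\Omega)$. A \emph{friction coefficient} is a nonnegative $\tau\in L^\infty(\Gamma_b)$. The \emph{state} $v(B,\tau)$ is the solution $v\in V$ of
\begin{equation}\label{Weak}
(BS_\Omega(Dv),D\phi)+\mu_0(\nabla v,\nabla\phi)+(\tau S_\Gamma(v),\phi)_{\Gamma_b}+(\rho g,\phi)=0\quad\text{for all }\phi\in V.
\end{equation}
It exists and is unique by Korn's inequality and the Browder--Minty theorem, compare \cite{Chen,Schmidt}. For $u\in V$, we define the power that is left for deforming the ice by
\[
\En_\tau(u)=-(\rho g,u)-(\tau S_\Gamma(u),u)_{\Gamma_b}-\mu_0\|\nabla u\|^2 .
\]

\begin{lemma}\label{Necessary}
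Every nonzero state $v=v(B,\tau)$ satisfies $\En_\tau(v)>0$.
\end{lemma}
\begin{proof}
Testing \eqref{Weak} with $v$ gives $\En_\tau(v)=(BS_\Omega(Dv),Dv)$. If $Dv=0$, then $v$ is a rigid motion that vanishes on $\Gamma_d$, so $v=0$.
\end{proof}

Next, we rewrite \eqref{Weak} for fields with given boundary values. For $u\in V$, let
\[
\ell_{u,\tau}(\phi)=-(\rho g,\phi)-(\tau S_\Gamma(u),\phi)_{\Gamma_b}+\mu_0(\nabla u^T,\nabla\phi).
\]

\begin{lemma}\label{Reduction}
Let $u\in V$, let $w\in H^1_0(\Omega)^3$ be divergence free, and let $v=u+w$. Then the left-hand side of \eqref{Weak} equals
\[
(BS_\Omega(Dv)+2\mu_0Dv,D\phi)-\ell_{u,\tau}(\phi).
\]
Moreover, $\ell_{u,\tau}(u)=\En_\tau(u)+2\mu_0\|Du\|^2$ and $\|\nabla w\|^2=2\|Dw\|^2$.
\end{lemma}
\begin{proof}
All claims follow from $2Dv:D\phi=\nabla v:\nabla\phi+\nabla v^T:\nabla\phi$ and from the identity $(\nabla w^T,\nabla\phi)=(\dv w,\dv\phi)=0$ for $\phi\in H^1(\Omega)^3$.
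\end{proof}

Given a function $\eta$, we have $BS_\Omega(Dv)+2\mu_0Dv=\eta Dv$ for
\begin{equation}\label{DefB}
B=(\eta-2\mu_0)(|Dv|^2+\delta^2)^{(2-p)/2}.
\end{equation}
This is a rheology if $\eta-2\mu_0$ and $|Dv|$ lie between positive constants.

\begin{lemma}\label{Stability}
Let $\mu_0>0$ and $v\in V_2$. If the left-hand side of \eqref{Weak} is at most $\eps\|\nabla\phi\|$ for all $\phi\in V_2$, then $\|\nabla(v-v(B,\tau))\|\le\eps/\mu_0$. Every state $v(B,\tau)$ is the limit in $V_2$ of states $v(B_k,\tau)$, where the $B_k\in C^\infty(\overline\Omega)$ obey the same lower and upper bounds as $B$.
\end{lemma}
\begin{proof}
For the first claim, take $\phi=v-v(B,\tau)$ and use the monotonicity of $S_\Omega$ and $S_\Gamma$. For the second, extend $B$ by its lower bound and mollify. The residual of $v=v(B,\tau)$ in the equation for $B_k$ is at most $\|(B_k-B)S_\Omega(Dv)\|$. It tends to zero by dominated convergence, since $|S_\Omega(E)|\le1+|E|$.
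\end{proof}

Let $\Sy$ be the five-dimensional space of symmetric trace-free $3\times3$ matrices. We write $A^\circ$ for the trace-free part of $A$, and $a\odot b=(a\otimes b+b\otimes a)/2$. A \emph{correction} is a pair $(w,Y)$ with $w\in H_0^1(\Omega)^3$, with $Dw,Y\in L^\infty(\Omega;\Sy)$, and with
\[
(Y,D\phi)=0\quad\text{for all divergence-free }\phi\in W^{1,1}(\Omega)^3 .
\]
Adding a correction to a velocity and a stress changes neither the boundary velocity nor the balance of forces. Corrections form a vector space. By the last identity of Lemma \ref{Reduction}, this space is closed under bounded almost everywhere convergence of $(Dw,Y)$.

Our examples of $Y$ come from the classical Maxwell stress functions. For $\varphi_1,\varphi_2\in C_c^\infty(\Omega)$, the symmetric field
\[
\sigma[\varphi_1,\varphi_2]=\begin{pmatrix}
\partial_3^2\varphi_1&0&-\partial_1\partial_3\varphi_1\\
0&\partial_3^2\varphi_2&-\partial_2\partial_3\varphi_2\\
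-\partial_1\partial_3\varphi_1&-\partial_2\partial_3\varphi_2&\partial_1^2\varphi_1+\partial_2^2\varphi_2
\end{pmatrix}
\]
is divergence free, so $(0,\sigma[\varphi_1,\varphi_2]^\circ)$ is a correction.

The construction of $B$ has three steps:
\begin{itemize}
\item We extend the data to a velocity $u$ and a stress $T$ that balances the forces, see Lemmas \ref{Velocity} and \ref{Stress}. The energy inequality controls only the integral of the dissipation $T:Du$.
\item We add a correction that turns this into a pointwise inequality, see Theorem \ref{Redistribution}.
\item We add corrections that make the stress a positive multiple of the strain rate, see Theorem \ref{Core}.
\end{itemize}

\section{Extension of the boundary data}\label{Extension}
In Sections \ref{Extension}--\ref{Isotropic}, $\Omega$ is any bounded Lipschitz domain in $\R^3$. Let $U$ be the open unit ball and $d(x)=\dist(x,\partial\Omega)$. We use the norm
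\[
[F]=\sup_{x\in\Omega}\big\|F\big(x+\tfrac12d(x)\,\cdot\,\big)\big\|_{W^{1,4}(U)}.
\]
Since $W^{1,4}(U)$ is an algebra and embeds compactly into $C(\overline U)$, functions with finite norm are continuous in $\Omega$ and satisfy $\|F\|_\infty\le C[F]$ and $[FG]\le C[F][G]$. We call a divergence-free Lipschitz field $u$ \emph{regular} if $[\nabla u]<\infty$.

For $0<h\le1/100$, the Whitney construction gives a locally finite family of balls $U_j=x_j+r_jU$, $j\ge0$, with $r_j=hd(x_j)$. Each ball meets at most $L-1$ others. There is a partition of unity $\chi_j\in C_c^\infty(\frac18U_j)$ on $\Omega$ with
\[
\chi_j\ge0,\qquad|\nabla^k\chi_j|\le C(k)r_j^{-k},\qquad\int\chi_j\ge cr_j^3 .
\]
Here, $tU_j=x_j+tr_jU$, and the constants do not depend on $h$. The radii of intersecting balls differ at most by the factor $101/99$. We take $h=1/100$, except in Lemma \ref{Velocity}(b). The \emph{rescaling} of a function $F$ on $U_j$ is $F(x_j+r_j\,\cdot\,)$. If $F_j\in W_0^{1,4}(U_j)$ have rescalings with $W^{1,4}(U)$ norm at most $M$, then $[\sum_jF_j]\le C(h)M$.

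We also use the Bogovski\u\i\ operator $\cR_j$ of $U_j$, see \cite[Section III.3]{Galdi}. It is linear. For $k\in\{0,1\}$ and $1<q<\infty$, it maps each $f\in W_0^{k,q}(U_j)$ with mean zero to $\cR_jf\in W_0^{k+1,q}(U_j)^3$ with
\[
\dv\cR_jf=f,\qquad\|\nabla^{k+1}\cR_jf\|_{L^q}\le C(q)\|\nabla^kf\|_{L^q}.
\]

The first lemma adapts the chain decomposition of \cite{DRS} to our norm.

\begin{lemma}\label{Decomposition}
Let $[f]<\infty$ and $\int_\Omega f=0$. Then $f=\sum_jf_j$, where $f_j$ is supported in $\frac12U_j$, has mean zero, and has a rescaling with $W^{1,4}(U)$ norm at most $C[f]$.
\end{lemma}
\begin{proof}
Bounded Lipschitz domains are John domains. Thus, each $x_k$ is joined to $x_0$ by a curve on which $d(y)\ge c|y-x_k|$. Among the balls $\frac18U_j$ that meet this curve, choose a chain without repetitions from $\frac18U_0$ to $\frac18U_k$ in which consecutive balls intersect. If $j$ occurs in the chain of $k$, then $|x_k-x_j|+r_k\le Cr_j$, so $U_k\subset CU_j$.

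Set $m_k=\int\chi_kf$ and $\psi_k=\chi_k/\int\chi_k$. Let $\beta_{jl}$ be the sum of $m_k$ over all $k$ whose chain steps from $l$ to $j$. This sum converges absolutely, and $|\beta_{jl}|\le\|f\|_\infty|CU_j|$. Because $\sum_km_k=0$, telescoping along the chains gives
\[
\sum_km_k\psi_k=\sum_km_k(\psi_k-\psi_0)=\sum_{j,l}\beta_{jl}(\psi_j-\psi_l).
\]
If $\beta_{jl}\ne0$, then $\frac18U_l\subset\frac12U_j$. Hence $f_j=\chi_jf-m_j\psi_j+\sum_l\beta_{jl}(\psi_j-\psi_l)$ has the stated properties.
\end{proof}

\begin{lemma}\label{Velocity}
\textup{(a)} Every Lipschitz map $u_0:\partial\Omega\to\R^3$ with $\int_{\partial\Omega}u_0\cdot n=0$ is the trace of a regular field.

\textup{(b)} Every divergence-free Lipschitz field $u$ is the $H^1$-limit of regular fields with the same trace.
\end{lemma}
\begin{proof}
(a) Let $y_j\in\partial\Omega$ be a point nearest to $x_j$. The Whitney extension $\tilde u=\sum_j\chi_ju_0(y_j)$ has trace $u_0$ and satisfies $|\nabla\tilde u|+d|\nabla^2\tilde u|\le C$. Apply Lemma \ref{Decomposition} to $f=\dv\tilde u$. Then $\tilde u-\sum_j\cR_jf_j$ is regular. Its trace is $u_0$ because the sum is $O(d)$.

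(b) Let $l_j$ be the affine field with the same mean and the same mean gradient on $U_j$ as $u$. It is divergence free, and $|u-l_j|+r_j|\nabla l_j|\le Cr_j$ on $U_j$. For $q_j=\chi_j(u-l_j)$, the functions $\dv q_j=\nabla\chi_j\cdot(u-l_j)$ have mean zero and rescalings that are bounded in $W^{1,\infty}(U)$. Therefore,
\[
u_h=\sum_j\chi_jl_j+\sum_j\cR_j\dv q_j=u-\sum_j(q_j-\cR_j\dv q_j)
\]
satisfies $[\nabla u_h]<\infty$ by the first formula. By the second, it is divergence free and has the trace of $u$. Poincar\'e's inequality gives
\[
\|\nabla(u-u_h)\|^2\le C\sum_j\|\nabla u-\nabla l_j\|_{L^2(U_j)}^2
\]
with $C$ independent of $h$. The right-hand side tends to zero as $h\to0$. Indeed, this holds for a uniformly continuous function in place of $\nabla u$, and follows in general by density in $L^2$ and the bounded overlap.
\end{proof}

For the stress, we need the Poincar\'e--Korn and trace inequalities for fields of bounded deformation, see \cite[Chapter II]{Temam} and, for Lipschitz boundaries, \cite{Babadjian}. They imply that for each $\phi\in W^{1,1}(\Omega)^3$ there is a rigid motion $\omega(x)=a+b\times x$ with
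\begin{equation}\label{Korn}
\|\phi-\omega\|_{L^1(\Omega)}+\|\phi-\omega\|_{L^1(\partial\Omega)}\le C\|D\phi\|_{L^1(\Omega)}.
\end{equation}

\begin{lemma}\label{Stress}
Let $\ell(\phi)=(F,\phi)+(b,\phi)_{\partial\Omega}$ with $\|F\|_\infty+\|b\|_\infty\le M$, and assume that $\ell$ vanishes on rigid motions. Then there is $T:\Omega\to\Sy$ with $[T]\le CM$ and $(T,D\phi)=\ell(\phi)$ for all divergence-free $\phi\in W^{1,1}(\Omega)^3$.
\end{lemma}
\begin{proof}
By \eqref{Korn} and the Hahn--Banach theorem, there is a symmetric field $\sigma$ with $\|\sigma\|_\infty\le CM$ and $(\sigma,D\phi)=\ell(\phi)$ for all $\phi\in W^{1,1}(\Omega)^3$. In particular, $\dv\sigma=-F$. Thus, $F_j=\dv(\chi_j\sigma)$ is bounded by $CM/r_j$. It is orthogonal to rigid motions because $\chi_j\sigma$ is symmetric.

Fix $j$. Applying $\cR_j$ to each component of $F_j$ gives a matrix field $A\in W_0^{1,4}(U_j)^{3\times3}$ with $\dv A=F_j$. Orthogonality to rotations shows that $A_{kl}-A_{lk}$ has mean zero. We put $(a_{klm})_m=\cR_j(A_{kl}-A_{lk})$ and use Belinfante's symmetrization
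\[
(\sigma_j)_{kl}=A_{kl}-\frac12\sum_m\partial_m(a_{klm}-a_{kml}-a_{lmk}).
\]
The bracket is antisymmetric in $(l,m)$, so $\dv\sigma_j=F_j$. Subtracting from the bracket its transpose in $(k,l)$ gives $2a_{klm}$, so $\sigma_j$ is symmetric. Moreover, $\sigma_j\in W_0^{1,4}(U_j)^{3\times3}$, and its rescaling has norm at most $CM$. We have $(\sigma_j-\chi_j\sigma,D\phi)=0$ for all $\phi\in W^{1,1}(\Omega)^3$. Summing over $j$ by dominated convergence proves the claim for $T=\sum_j\sigma_j^\circ$.
\end{proof}

\section{Redistribution of the dissipation}\label{Transport}
We move energy with a small velocity wave and a large stress wave, whose product is an energy flux of order one. Producing a divergence from the mean of a product of waves is a familiar device, see \cite{DLS}. Here, we also have to remove the oscillating part pointwise. The third dimension supplies the stress component that does this.

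\begin{lemma}\label{Wave}
Let $E\in C(\overline U;\Sy)$ and $k\in C_c^\infty(U)$. Assume that, near the support of $k$, the field $E$ is smooth and $E_{22}\ne0$. For each $\eps>0$, there is a smooth correction $(w,Y)$ with compact support in $U$ such that
\[
|\nabla w|<\eps,\qquad|Y:(E+Dw)-\partial_1k|<\eps\qquad\text{on }\overline U.
\]
\end{lemma}
\begin{proof}
Let $\alpha=\eps/2$, and let $\chi\in C_c^\infty(U;[0,1])$ equal one near the support of $k$. For large $\lambda$, write $t=\lambda x_3$ and set
\[
w=(\partial_3\psi,0,-\partial_1\psi),\qquad\psi=\alpha\lambda^{-2}\chi\sin t .
\]
Then $\dv w=0$ and $|\nabla w|\le\alpha+O(1/\lambda)$. Near the support of $k$, we have exactly $Dw=-\alpha\sin t\;e_1\odot e_3$.

Let $a_1,a_2,b_1,b_2$ be smooth functions, independent of $\lambda$, that vanish outside the support of $k$. We take $Y=\sigma^\circ$, where $\sigma=\sigma[\varphi_1,\varphi_2]$ and
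\[
\varphi_1=\lambda^{-1}a_1\cos t,\qquad\varphi_2=\lambda^{-1}a_2\cos t+\lambda^{-2}(b_1\sin t+b_2\cos2t).
\]
Up to uniform errors $O(1/\lambda)$, the entries are
\begin{align*}
\sigma_{11}&=-\lambda a_1\cos t-2\partial_3a_1\sin t,\\
\sigma_{22}&=-\lambda a_2\cos t-2\partial_3a_2\sin t-b_1\sin t-4b_2\cos2t,\\
\sigma_{13}&=\partial_1a_1\sin t,\qquad\sigma_{23}=\partial_2a_2\sin t,\qquad\sigma_{12}=\sigma_{33}=0 .
\end{align*}
Let $H=2\sum_{i=1}^2(E_{i3}\partial_ia_i-E_{ii}\partial_3a_i)$. As $E+Dw$ is trace free, we obtain
\begin{align*}
Y:(E+Dw)={}&-\lambda(a_1E_{11}+a_2E_{22})\cos t+(H-b_1E_{22})\sin t\\
&-4b_2E_{22}\cos2t-\frac\alpha2\partial_1a_1\,(1-\cos2t)+O(1/\lambda).
\end{align*}
We choose, in this order,
\[
a_1=-\frac{2k}\alpha,\qquad a_2=-\frac{a_1E_{11}}{E_{22}},\qquad b_1=\frac H{E_{22}},\qquad b_2=-\frac{\partial_1k}{4E_{22}} .
\]
Then $Y:(E+Dw)=\partial_1k+O(1/\lambda)$.
\end{proof}

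\begin{lemma}\label{Ball}
Let $v\in C^1(\overline U)^3$ be divergence free. Let $f\in C(\overline U)$ have mean zero and support in $\frac12\overline U$. For each $\eps>0$, there is a correction with $w\in C_c^1(U)^3$ and $Y\in C_c^\infty(U;\Sy)$ such that
\[
|\nabla w|<\eps,\qquad|Y:D(v+w)-f|<\eps\qquad\text{on }\overline U.
\]
\end{lemma}
\begin{proof}
After mollifying $f$, we may assume $f=\dv X$ with $X\in C_c^\infty(\frac34U)^3$.

First, we make the strain rate smooth and nonzero. The field $\Psi(x)=\int_0^1t\,v(tx)\times x\,dt$ is $C^1$ and satisfies $\curl\Psi=v$. Let $\tilde\Psi$ and $\tilde v=\curl\tilde\Psi$ be mollifications, and let $\chi\in C_c^\infty(U)$ equal one near $\frac34\overline U$. The set $D\tilde v(\frac34\overline U)$ is a null set in $\Sy$, because $\dim\Sy>3$. Choose $A\in\Sy$ outside this set and put
\[
w_0=\curl(\chi\Theta)=\chi(\tilde v-v-Ax)+\nabla\chi\times\Theta,\qquad\Theta=\tilde\Psi-\Psi-\tfrac13Ax\times x .
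\]
The $C^1$ norm of $w_0$ is as small as we like if the mollification is fine and $A$ is small. Near $\frac34\overline U$, the field $E_0=D(v+w_0)=D\tilde v-A$ is smooth and nonzero.

At each point of $\frac34\overline U$, there are two linearly independent unit vectors $b$ with $b\cdot E_0b\ne0$. The planes orthogonal to them span $\R^3$. A partition of unity therefore gives
\[
X=\sum_{i=1}^mk_ia^i,\qquad k_i\in C_c^\infty(\tfrac34U),
\]
with constant orthonormal pairs $a^i,b^i$ such that $b^i\cdot E_0b^i\ne0$ on the support of $k_i$.

For $i=1,\dots,m$, apply Lemma \ref{Wave} to $E_{i-1}$ and $k_i$, in coordinates with $e_1=a^i$ and $e_2=b^i$. Call the result $(w_i,Y_i)$ and set $E_i=E_{i-1}+Dw_i$. For small tolerances, the hypotheses of the later steps persist. With $w=\sum_{i=0}^mw_i$ and $Y=\sum_{i=1}^mY_i$, we have
\begin{equation}\label{Cross}
Y:D(v+w)-f=\sum_i\big(Y_i:E_i-a^i\cdot\nabla k_i\big)+\sum_{i<l}Y_i:Dw_l .
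\end{equation}
The tolerance in step $l$ is chosen after $Y_1,\dots,Y_{l-1}$ are fixed. So both sums can be made arbitrarily small.
\end{proof}

\begin{theorem}\label{Redistribution}
Let $u$ be regular and $M,\eps>0$. There is a constant $C$ with the following property. For each $f$ with $[f]\le M$ and $\int_\Omega f=0$, there is a correction $(w,Y)$, with $\nabla w$ and $Y$ continuous in $\Omega$, such that
\[
|\nabla w|\le\eps,\qquad|Y|\le C,\qquad|Y:D(u+w)-f|\le\eps\qquad\text{in }\Omega .
\]
\end{theorem}
\begin{proof}
Write $f=\sum_jf_j$ as in Lemma \ref{Decomposition}. The rescalings of the $f_j$ lie in a compact set $\mathcal F\subset C(\overline U)$ that is independent of $f$. Its elements have mean zero and support in $\frac12\overline U$. Split the indices into classes $I_1,\dots,I_L$, such that the balls of each class are disjoint.

We treat one class at a time. In step $i$, we insert on each $U_j$, $j\in I_i$, a pair
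\[
x\mapsto\big(r_j\hat w(y),\hat Y(y)\big),\qquad y=(x-x_j)/r_j,
\]
where $(\hat w,\hat Y)$ is taken from a finite list $\mathcal L_i$ that does not depend on $f$. Let $(w_i,Y_i)$ be the sum of these pairs, and let $K_i$ bound $|\hat Y|$ on $\mathcal L_i$.

Suppose that the steps before $i$ are done, and let $v=u+\sum_{l<i}w_l$. On any $U_j$, the field $v-u$ is a sum of at most $L$ inserted fields. They come from the finite lists and have scales comparable to $r_j$. Since $u$ is regular, the Arzel\`a--Ascoli theorem shows that all fields
\[
y\mapsto\big(v(x_j+r_jy)-v(x_j)\big)/r_j
\]
lie in a compact set $\mathcal K_i\subset C^1(\overline U)^3$ of divergence-free fields that is independent of $f$.

Apply Lemma \ref{Ball} to each element of $\mathcal K_i\times\mathcal F$ with the tolerance
\[
t_i=\frac{\eps}{L(1+K_1+\dots+K_{i-1})}.
\]
A correction that satisfies the strict inequalities of that lemma for one element does so for all nearby elements. By compactness, a finite list $\mathcal L_i$ serves all of them. Choosing a suitable entry on each ball gives
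\[
|\nabla w_i|\le t_i,\qquad\Big|Y_i:D(v+w_i)-\sum_{j\in I_i}f_j\Big|\le t_i .
\]
Finally, let $(w,Y)=\sum_i(w_i,Y_i)$. This is a bounded, locally finite sum of corrections, with $|\nabla w|\le\eps$ and $|Y|\le\sum_iK_i$. As in \eqref{Cross}, the total error is at most $\sum_it_i(1+K_1+\dots+K_{i-1})=\eps$.
\end{proof}

\begin{remark}\label{TwoD}
Lemma \ref{Ball} is false in two dimensions. There, $Dv$ takes values in a plane. An isolated zero of $Dv$ with nonzero index survives every $C^1$-small change $w$, and $Y:D(v+w)$ vanishes at the perturbed zero.
\end{remark}

\section{Construction of a scalar viscosity}\label{Isotropic}
For a unit vector $\xi$, let $\mathbb E_\xi=\{a\odot\xi:\ a\cdot\xi=0\}$. Its orthogonal complement $\mathbb T_\xi$ in $\Sy$ consists of the matrices that have $\xi$ as an eigenvector. The orthogonal projection onto $\mathbb E_\xi$ is
\[
\Pi_\xi E=2\big(E\xi-(\xi\cdot E\xi)\xi\big)\odot\xi .
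\]
The possible jumps of strain rate and stress across a plane form the cone $\Lambda=\bigcup_\xi\mathbb E_\xi\times\mathbb T_\xi$.

For $\cV\subset\Sy^2$, let $\cV^{(1)}$ be the union of all segments $[z_1,z_2]$ with $z_1,z_2\in\cV$ and $z_1-z_2\in\Lambda$. We set $\cV^{(m+1)}=(\cV^{(m)})^{(1)}$. These sets increase with $m$. They are open if $\cV$ is open, and bounded if $\cV$ is bounded. The next lemma is the standard lamination argument, compare \cite{MS}, for our differential constraints.

\begin{lemma}\label{Lamination}
Let $G\subset\Omega$ be open, let $\cV\subset\Sy^2$ be open and bounded, and let $z:G\to\cV^{(m)}$ be continuous. Then there is a correction $(w,Y)$ that vanishes outside $G$, such that $z+(Dw,Y)$ is continuous with values in $\cV$ on an open subset of $G$ of full measure. The norm $\|w\|$ can be made arbitrarily small.
\end{lemma}
\begin{proof}
By induction, it suffices to treat $m=1$. For $x_*\in G$, choose $\zeta\in\Lambda$, possibly zero, and $\beta\in(0,1)$ such that $z(x_*)-\beta\zeta$ and $z(x_*)+(1-\beta)\zeta$ lie in $\cV$. The same holds with $z(x)$ in place of $z(x_*)$ on all sufficiently small closed balls $K$ centered at $x_*$.

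In suitable orthonormal coordinates, $\zeta=(a\odot e_3,\operatorname{diag}(q_1,q_2,0)^\circ)$ with $a\cdot e_3=0$. Choose a smooth periodic $H$ such that $H''$ has values in $[-\beta,1-\beta]$ and equals one of the endpoints on nine tenths of the period. Let $\chi$ be a cutoff function in the interior of $K$, with $0\le\chi\le1$, that equals one on nine tenths of $K$. For $\varphi=\lambda^{-2}\chi H(\lambda x_3)$, the correction
\[
w=(\partial_3\varphi)a-(a\cdot\nabla\varphi)e_3,\qquad Y=\sigma[q_1\varphi,q_2\varphi]^\circ
\]
satisfies $w=O(1/\lambda)$ and $(Dw,Y)=\chi H''(\lambda x_3)\zeta+O(1/\lambda)$. For large $\lambda$, the corrected field has values in $\cV^{(1)}$ on $K$. It has values in $\cV$ on finitely many closed balls that fill at least half of $K$.

By Vitali's theorem, disjoint balls $K$ of this kind cover almost all of $G$. Correct the field on each of them. Leave it unchanged from now on in the smaller balls, and repeat the construction on the rest of the interiors of the balls $K$. The measure of the rest is at least halved each time, and the values stay in the bounded set $\cV^{(1)}$. Hence the sum of all corrections converges boundedly almost everywhere. Large frequencies make $\|w\|$ small.
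\end{proof}

For nonzero $E,T\in\Sy$, we measure the failure of a scalar constitutive law by the continuous function
\[
\theta(E,T)=\inf_{\eta>0}|T-\eta E|/|T| .
\]
A small defect can be removed by an iteration in the spirit of Nash \cite{Nash}.

\begin{lemma}\label{Small}
There are absolute constants $\theta_0,C_0>0$ with $C_0\sqrt{\theta_0}\le1/2$ and the following property. Let $G\subset\Omega$ be open, and let $E,T:G\to\Sy\setminus\{0\}$ be bounded and continuous with $\theta(E,T)<\vartheta$ for a number $\vartheta\le\theta_0$. Then there is a correction $(w,Y)$ that vanishes outside $G$ such that, almost everywhere in $G$,
\[
|Dw|\le C_0\sqrt\vartheta\,|E|,\qquad|Y|\le C_0\sqrt\vartheta\,|T|,
\]
and $T+Y$ is a positive multiple of $E+Dw$. The norm $\|w\|$ can be made arbitrarily small.
\end{lemma}
\begin{proof}
We begin with matrices. For nonzero $E,R\in\Sy$ with $R:E=0$, the function
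\[
\xi\mapsto R:\Pi_\xi E=2\big(R\xi\cdot E\xi-(\xi\cdot R\xi)(\xi\cdot E\xi)\big)
\]
has mean $\frac25R:E=0$ on the unit sphere. It does not vanish identically. Otherwise, the irreducible polynomial $|\xi|^2$ would divide $\xi\cdot R\xi$ or $\xi\cdot E\xi$, which is impossible for nonzero trace-free matrices. So it takes negative values. By compactness, there is an absolute $c_0\in(0,1)$ such that we can always find $\xi$ with
\begin{equation}\label{Angle}
R:\Pi_\xi E\le-c_0|R||E| .
\end{equation}

Now let $\theta=\theta(E,T)\le\theta_0<1/2$, and write $T=\eta E+R$ with $R:E=0$. Then $|R|=\theta|T|$ and $|T|/2\le\eta|E|\le|T|$. Take $\xi$ as in \eqref{Angle}, or arbitrarily if $R=0$. Define $a\ge0$ by $a^2=c_0|R|/(\eta|E|)\le2\theta$, and set
\[
E_\pm=E\mp a\Pi_\xi E,\qquad T_\pm=T\pm a\eta(E-\Pi_\xi E).
\]
The two pairs $(E_\pm,T_\pm)$ have midpoint $(E,T)$ and difference in $\Lambda$. Expanding and using \eqref{Angle} gives
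\[
T_\pm-\eta(1\pm a)E_\pm=R+\eta a^2\Pi_\xi E,\qquad|R+\eta a^2\Pi_\xi E|^2\le(1-c_0^2)|R|^2 .
\]
Also, $|E_\pm-E|\le a|E|$ and $|T_\pm-T|\le a|T|$. Therefore,
\[
\theta(E_\pm,T_\pm)\le\kappa\theta,\qquad\kappa=\frac{\sqrt{1-c_0^2}}{1-\sqrt{2\theta_0}},
\]
and $\kappa<1$ for small $\theta_0$. We fix this $\kappa$. The estimate remains true if $\theta_0$ is decreased later.

We turn to fields. For $x_*\in G$, let $\cV$ be the union of two small open balls around $(E_\pm,T_\pm)(x_*)$. Then $(E,T)\in\cV^{(1)}$ near $x_*$, and Lemma \ref{Lamination} applies on all small balls centered at $x_*$. A Vitali covering gives a corrected field $(E_1,T_1)$. On an open subset of $G$ of full measure, it is continuous and satisfies
\[
\theta(E_1,T_1)<\kappa\vartheta,\qquad|E_1-E|\le2\sqrt\vartheta\,|E|,\qquad|T_1-T|\le2\sqrt\vartheta\,|T| .
\]
Repeat this with $\kappa^j\vartheta$ in place of $\vartheta$. Since
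\[
\prod_{j\ge0}\big(1+2\sqrt{\kappa^j\vartheta}\big)-1\le C_0\sqrt\vartheta,
\]
the fields converge uniformly outside a null set and obey the stated bounds. Decrease $\theta_0$ so that $C_0\sqrt{\theta_0}\le1/2$. Then both limits are nonzero and have defect zero. The $L^2$ norms of the velocity corrections can be chosen with arbitrarily small sum.
\end{proof}

A large defect is carried by three families of thin stiff fibers. The use of thin stiff members to create anisotropy is classical in the theory of composites, see \cite{MC,CES}. The rank-one decomposition at the end of the next proof is known in optimization, see \cite{SZ}.

\begin{lemma}\label{Fibers}
For $\nu,\vartheta>0$, let $\cV=\{(E,T):\ E\ne0,\ |T|>\nu|E|,\ \theta(E,T)<\vartheta\}$. Then every $(E,T)\in\Sy^2$ with $T:E>\nu|E|^2$ belongs to $\cH=\bigcup_m\cV^{(m)}$.
\end{lemma}
\begin{proof}
The set $\cH$ is open and contains every segment with endpoints in $\cH$ and direction in $\Lambda$. We first prove that, for $b\in\R^3$,
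\begin{equation}\label{OneFiber}
(E,T)\in\cH\text{ and }b\cdot Eb>0\quad\Longrightarrow\quad\big(E,T+(b\otimes b)^\circ\big)\in\cH .
\end{equation}
Let $Z=(b\otimes b)^\circ$. Choose coordinates in which $b$ is parallel to $e_3$, and let $\xi=e_1$ and $\xi'=(e_1+e_2)/\sqrt2$. Then
\[
\mathbb E_\xi=\operatorname{span}\{e_1\odot e_2,\ e_1\odot e_3\},\qquad
\mathbb E_{\xi'}=\operatorname{span}\{e_1\odot e_1-e_2\odot e_2,\ \xi'\odot e_3\}.
\]
Thus, $\mathbb E_\xi\oplus\mathbb E_{\xi'}=Z^\perp$, $Z\in\mathbb T_\xi\cap\mathbb T_{\xi'}$, and $\mathbb T_\xi+\mathbb T_{\xi'}=\Sy$. As $Z:E>0$, there are $(A,Q)\in\mathbb E_\xi\times\mathbb T_\xi$, $(A',Q')\in\mathbb E_{\xi'}\times\mathbb T_{\xi'}$ and $\gamma>0$ with
\[
E+A+A'=\gamma Z,\qquad2\nu(E+A)=T+Q+Q' .
\]
The matrix $E_1=E+A$ is nonzero, since $Z:E_1=Z:E$. Consider
\[
z_1=\Big(E_1-\frac\alpha{1-\alpha}A',\ 2\nu E_1\Big),\qquad z_2=\Big(\gamma Z,\ 2\nu E_1+\frac{KZ-Q'}\alpha\Big).
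\]
Fix $\alpha\in(0,1)$ so small that $z_1\in\cV$. For all large $K$, also $z_2\in\cV$. The difference lies in $\mathbb E_{\xi'}\times\mathbb T_{\xi'}$, so
\[
z_3=(1-\alpha)z_1+\alpha z_2=(E+A,\ T+Q+KZ)\in\cH .
\]
For large $K$, openness gives $z_4=(E,T)-(A,Q)/(K-1)\in\cH$. We have $z_3-z_4\in\mathbb E_\xi\times\mathbb T_\xi$ and $\frac1Kz_3+(1-\frac1K)z_4=(E,T+Z)$. This proves \eqref{OneFiber}.

Now let $T:E>\nu|E|^2$. Choose $\eta>\nu$ such that $R=T-\eta E$ satisfies $R:E>0$. Add a multiple of the identity to $R$ to obtain a positive definite matrix $N$. Every real symmetric matrix has equal diagonal entries in some orthonormal basis. Let $y_1,y_2,y_3$ be such a basis for $N^{1/2}EN^{1/2}$, whose trace is $R:E$. The vectors $b_i=N^{1/2}y_i$ satisfy
\[
b_i\cdot Eb_i=\tfrac13R:E>0,\qquad\sum_{i=1}^3(b_i\otimes b_i)^\circ=N^\circ=R .
\]
Starting from $(E,\eta E)\in\cV$, three applications of \eqref{OneFiber} give $(E,T)\in\cH$.
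\end{proof}

\begin{theorem}\label{Core}
Let $u$ be regular with $\|Du\|>0$, and let $M>0$ and $\eps\in(0,1)$. There is a constant $C$ with the following property. For each $T:\Omega\to\Sy$ with $[T]\le M$ and $(T,Du)=\|Du\|^2$, there are a correction $(w,Y)$ and a measurable function $\eta$ such that $\|\nabla w\|\le\eps$ and, almost everywhere,
\[
\eta D(u+w)=T+Y,\qquad1-\eps\le\eta\le C,\qquad1/C\le|D(u+w)|\le C .
\]
\end{theorem}
\begin{proof}
Choose $\gamma\in(0,\eps/2)$ with $4\gamma(\|Du\|^2+1)\le(1-2\gamma)\eps^2$. Put $\nu=1-\gamma$, $\nu'=1-2\gamma$ and $q=\gamma\|Du\|^2/|\Omega|$. The function
\[
f=q-(T:Du-\nu|Du|^2)
\]
has mean zero, and $[f]$ is bounded in terms of $u$ and $M$. Apply Theorem \ref{Redistribution} with a small tolerance that depends only on $u$, $M$ and $\gamma$. We obtain $(w_1,Y_1)$ such that the continuous fields $E_1=D(u+w_1)$ and $T_1=T+Y_1$ satisfy
\[
T_1:E_1-\nu|E_1|^2\ge q/2,\qquad|E_1|+|T_1|\le C',\qquad|(T-2\nu'Du,Dw_1)|\le\gamma .
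\]
The first two inequalities define a compact set $\mathcal C\subset\Sy^2$ that does not depend on $T$.

Choose $\vartheta\in(0,\theta_0]$ with $\nu(1-C_0\sqrt\vartheta)\ge\nu'(1+C_0\sqrt\vartheta)$. Let $\cV$ and $\cH$ be as in Lemma \ref{Fibers}, and let $\cV_m$ be the set of pairs in $\cV$ whose two components have norms in $(1/m,m)$. Each point of $\cH$ is generated by finitely many points of $\cV$. So the open sets $\cV_m^{(m)}$ increase to $\cH$, and Lemma \ref{Fibers} gives $\mathcal C\subset\cV_m^{(m)}$ for some $m$.

Apply Lemma \ref{Lamination} to $(E_1,T_1)$ and $\cV_m$, and then Lemma \ref{Small} to the result. Let $(w_2,Y_2)$ be the sum of these two corrections. With $w=w_1+w_2$, $Y=Y_1+Y_2$ and $v=u+w$, we obtain
\[
\eta Dv=T+Y,\qquad\nu'\le\eta\le3m^2,\qquad1/(2m)\le|Dv|\le2m .
\]
We can let $\|w_2\|\to0$ while $Dw_2$ stays uniformly bounded, so that $Dw_2\rightharpoonup0$ in $L^2$. We may therefore assume $|(T-2\nu'Du,Dw_2)|\le\gamma$.

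It remains to estimate $\nabla w$. Since $(Y,Dv)=0$, we have
\[
\nu'\|Dv\|^2\le(\eta Dv,Dv)=(T,Dv)=\|Du\|^2+(T,Dw).
\]
Expanding the left-hand side yields
\[
\nu'\|Dw\|^2\le2\gamma\|Du\|^2+(T-2\nu'Du,Dw)\le2\gamma(\|Du\|^2+1).
\]
Hence $\|\nabla w\|^2=2\|Dw\|^2\le\eps^2$.
\end{proof}

\section{Range of the coefficient-to-state operator}\label{Range}
We return to the setting of Section \ref{Setting} and prove the converse of Lemma \ref{Necessary}.

\begin{theorem}\label{Main}
Let $\mu_0,\delta\ge0$ and $\eps>0$. Let $u\in V$ be Lipschitz, and let $\bar\tau$ be a friction coefficient with $\En_{\bar\tau}(u)>0$. Then there are constants $0<c_*<C_*$ such that, for every friction coefficient $\tau\le\bar\tau$, there is a measurable $B$ with
\[
c_*\le B\le C_*,\qquad v(B,\tau)=u\ \text{ on }\partial\Omega,\qquad\|\nabla(v(B,\tau)-u)\|\le\eps .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{Velocity}(b) and the continuity of $\En_{\bar\tau}$ on $V_2$, we may assume that $u$ is regular.

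The functional $\phi\mapsto(\nabla u^T,\nabla\phi)$ is bounded on $W^{1,1}(\Omega)^3$. It vanishes on $W_0^{1,1}(\Omega)^3$, because $\dv u=0$. The trace maps $W^{1,1}(\Omega)$ onto $L^1(\partial\Omega)$ with kernel $W_0^{1,1}(\Omega)$, see \cite{Gagliardo}. So this functional is a boundary integral with bounded density. Hence $\ell_{u,\tau}$ has the form required in Lemma \ref{Stress}, with a bound that is uniform in $\tau\le\bar\tau$.

The form $(\cdot,\cdot)_{\Gamma_d}$ is a scalar product on the rigid motions. Thus, there is a rigid motion $\omega$, bounded uniformly in $\tau$, such that $\ell_{u,\tau}+(\omega,\cdot)_{\Gamma_d}$ vanishes on rigid motions. The added term is zero on $V$. Lemma \ref{Stress} gives $T_\tau$ with $[T_\tau]\le C$ and
\[
(T_\tau,D\phi)=\ell_{u,\tau}(\phi)\quad\text{for all }\phi\in V .
\]
As $u\ne0$, we have $\|Du\|>0$. By Lemma \ref{Reduction}, the numbers
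\[
\nu_\tau=\frac{(T_\tau,Du)}{\|Du\|^2}=2\mu_0+\frac{\En_\tau(u)}{\|Du\|^2}
\]
satisfy $2\mu_0<\nu_{\bar\tau}\le\nu_\tau\le\nu_0$. Decrease $\eps$ until $(1-\eps)\nu_{\bar\tau}>2\mu_0$. Apply Theorem \ref{Core} to $T_\tau/\nu_\tau$, and multiply the resulting equation by $\nu_\tau$. This gives a correction $(w,Y)$ with $\|\nabla w\|\le\eps$ and $\eta Dv=T_\tau+Y$ for $v=u+w$. Both $\eta-2\mu_0$ and $|Dv|$ lie between positive constants that are independent of $\tau$.

Define $B$ by \eqref{DefB}. For $\phi\in V$, we obtain
\[
(BS_\Omega(Dv)+2\mu_0Dv,D\phi)=(T_\tau+Y,D\phi)=\ell_{u,\tau}(\phi).
\]
Lemma \ref{Reduction} shows $v=v(B,\tau)$.
\end{proof}

Without artificial diffusion, the criterion can be read off from the boundary values.

\begin{corollary}\label{Surface}
Let $\mu_0=0$ and $\delta\ge0$, and let $\tau$ be a friction coefficient. Let $u_0:\partial\Omega\to\R^3$ be Lipschitz with $u_0=0$ on $\Gamma_d$ and $u_0\cdot n=0$ on $\Gamma_b$. Assume that $u_0$ does not vanish almost everywhere on $\Gamma_a$. Define the net flux and the power of gravity by
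\[
\Phi=\int_{\Gamma_a}u_0\cdot n,\qquad\mathcal P=-\int_{\Gamma_a}(\rho g\cdot x)(u_0\cdot n).
\]

\textup{(a)} A rheology $B$ with $v(B,\tau)=u_0$ on $\partial\Omega$ exists if and only if $\Phi=0$ and $\mathcal P>(\tau S_\Gamma(u_0),u_0)_{\Gamma_b}$.

\textup{(b)} Let $\Gamma_a$ be closed. A rheology $B$ with $v(B,\tau)=u_0$ on $\Gamma_a$ exists if and only if $\Phi=0$ and $\mathcal P>0$. In this case, for each $C_2>0$, the same bounds on $B$ serve for all $\tau\le C_2$.
\end{corollary}
\begin{proof}
If $u\in V$ equals $u_0$ on $\Gamma_a$, the divergence theorem gives $\Phi=0$ and $-(\rho g,u)=\mathcal P$. With Lemma \ref{Necessary}, this proves necessity in both parts. Sufficiency in (a) follows from Lemma \ref{Velocity}(a) and Theorem \ref{Main}.

For (b), multiply $u_0$ by $\max\{0,1-k\dist(\cdot,\Gamma_a)\}$. This preserves the hypotheses and the values on $\Gamma_a$. The friction term for $\bar\tau=C_2$ tends to zero as $k\to\infty$, by dominated convergence. For large $k$, Lemma \ref{Velocity}(a) and Theorem \ref{Main} apply.
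\end{proof}

The conditions in (b) contain none of $\tau$, $p$, $s$ and $\delta$. For the regularized equations, we next treat smooth rheologies and velocities without additional regularity.

\begin{theorem}\label{Closure}
Let $\mu_0>0$ and $\delta\ge0$, and let $\tau$ be a friction coefficient. Then
\[
\overline{\{v(B,\tau):\ B\in C^\infty(\overline\Omega),\ B>0\text{ on }\overline\Omega\}}=\{u\in V_2:\ \En_\tau(u)\ge0\},
\]
where the closure is taken in the norm of $V_2$.
\end{theorem}
\begin{proof}
The right-hand side is closed and contains all states. If it is $\{0\}$, we are done. Otherwise, each of its nonzero elements $u$ satisfies
\[
\En_\tau(tu)\ge t\En_\tau(u)+t(1-t)\mu_0\|\nabla u\|^2>0\qquad(0<t<1),
\]
because $S_\Gamma(tu)\cdot u\le S_\Gamma(u)\cdot u$. So it suffices to approximate fields $u$ with $\En_\tau(u)>0$.

Project $u$ orthogonally onto the closure in $V_2$ of the divergence-free test fields. The remainder solves the homogeneous Stokes system and is smooth in $\Omega$. Approximating the projection by test fields, we may assume $u\in C^\infty(\Omega)^3$.

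By the Lax--Milgram theorem, there is $y\in V_2$ with $(Dy,D\phi)=\ell_{u,\tau}(\phi)$ for all $\phi\in V_2$. In $\Omega$, it solves the Stokes system with a constant force. Hence $T=Dy\in L^2(\Omega;\Sy)$ is smooth in $\Omega$. Lemma \ref{Reduction} gives $(T,Du)>2\mu_0\|Du\|^2$. For $\eps>0$, choose a smooth domain $\Omega'\Subset\Omega$ so large that
\[
\nu=\frac{(T,Du)_{\Omega'}}{\|Du\|_{L^2(\Omega')}^2}>2\mu_0,\qquad\|S_\Omega(Du)+2\mu_0Du-T\|_{L^2(\Omega\setminus\Omega')}\le\eps .
\]
Apply Theorem \ref{Core} on $\Omega'$ to $u$ and $T/\nu$, as in the proof of Theorem \ref{Main}. We get a rheology $B$ and a correction $(w,Y)$ on $\Omega'$ with $\|\nabla w\|_{L^2(\Omega')}\le\eps$ and $BS_\Omega(Dv)+2\mu_0Dv=T+Y$ for $v=u+w$. Extend the correction by zero and $B$ by one.

By Lemma \ref{Reduction}, the left-hand side of \eqref{Weak} is at most $\eps\|\nabla\phi\|$. Lemma \ref{Stability} yields $\|\nabla(v(B,\tau)-u)\|\le\eps+\eps/\mu_0$, and it allows us to replace $B$ by a smooth rheology at an arbitrarily small further cost.
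\end{proof}

\section{Consequences for the identification of the friction}\label{Identification}
First, we consider the Tikhonov problem of \cite{Schmidt}. Let $\mu_0>0$, let $\Gamma_b$ be relatively open, and let $P$ be a bounded linear operator on $L^2(\Gamma_a)^3$. For surface data $v_s$ and weights $\epsilon_1,\epsilon_2>0$, one minimizes
\[
J(B,\tau)=\frac12\|P(v(B,\tau)-v_s)\|_{L^2(\Gamma_a)}^2+\frac{\epsilon_1}2\|\nabla B\|^2+\frac{\epsilon_2}2\|\nabla\tau\|_{L^2(\Gamma_b)}^2
\]
over $W=\{(B,\tau)\in H^1(\Omega)\times H^1(\Gamma_b):\ c_1\le B\le C_1,\ 0\le\tau\le C_2\}$, where $c_1>0$. Minimizers exist for $p<5/3$ by \cite{Schmidt}.

\begin{corollary}\label{Tikhonov}
Let $v_s=u|_{\Gamma_a}$ with $u\in V_2$.

\textup{(a)} Let $u$ be Lipschitz with $\En_{\bar\tau}(u)>0$ for a friction coefficient $\bar\tau$. Fix $\epsilon_2$, and fix $c_1\le c_*$ and $C_1\ge C_*$, with the constants of Theorem \ref{Main} for $\eps=1$. Then every $\tau\in H^1(\Gamma_b)$ with $0\le\tau\le\min\{\bar\tau,C_2\}$ satisfies
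\[
\lim_{\epsilon_1\to0}\ \inf_{B:\,(B,\tau)\in W}J(B,\tau)=\frac{\epsilon_2}2\|\nabla\tau\|_{L^2(\Gamma_b)}^2 .
\]
Along any family of minimizers of $J$, both the misfit and $\|\nabla\tau\|_{L^2(\Gamma_b)}$ tend to zero as $\epsilon_1\to0$.

\textup{(b)} Let $u$ be the state of any pair of coefficients, and let $\eps>0$. If $c_1$, $1/C_1$ and $\epsilon_1$ are sufficiently small, then there is a frictionless pair $(B,0)\in W$ with $J(B,0)\le\eps$.
\end{corollary}
\begin{proof}
(a) Theorem \ref{Main} and Lemma \ref{Stability} give smooth $B_k$ with $c_*\le B_k\le C_*$ such that the misfit of $(B_k,\tau)$ tends to zero. Letting first $\epsilon_1\to0$ and then $k\to\infty$ proves the upper bound. The lower bound is immediate. The case $\tau=0$ shows $\inf_WJ\to0$, which gives the claim about minimizers.

(b) Lemma \ref{Necessary} gives $\En_0(u)\ge0$. By Theorem \ref{Closure}, there is a smooth positive $B$ for which the misfit of $(B,0)$ is at most $\eps/2$. Choose $c_1$, $C_1$ and $\epsilon_1$ according to this $B$.
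\end{proof}

Part (a) applies, in particular, to exact data from any pair $(B^\dagger,\tau^\dagger)$ with a nonzero Lipschitz state. For wide enough bounds on $B$, the gradient of the recovered friction then tends to zero, however much $\tau^\dagger$ varies.

The constants $c_*$ and $C_*$ come from compactness arguments, and we do not claim that they lie in the physical range. Our last result needs only a small change of the rheology.

\begin{theorem}\label{Local}
Let $\mu_0,\delta\ge0$ and $v^\dagger=v(B^\dagger,\tau^\dagger)$. Let $G\subset\Omega$ be a Lipschitz domain and $\Gamma=\partial G\cap\Gamma_b$. Assume $B^\dagger\in C(\overline G)$, $v^\dagger\in C^1(\overline G)^3$ and $Dv^\dagger\ne0$ on $\overline G$. Then there are $\eps_0,C>0$ with the following property.

Let $\tau$ be a friction coefficient with $\tau=\tau^\dagger$ outside $\Gamma$ and $\eps=\|\tau-\tau^\dagger\|_\infty\le\eps_0$. Assume that
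\begin{equation}\label{Compatible}
\big((\tau-\tau^\dagger)S_\Gamma(v^\dagger),\omega\big)_\Gamma=0\quad\text{for all rigid motions $\omega$ with $\omega\cdot n=0$ on $\Gamma$.}
\end{equation}
Then there is a rheology $B$ with $B=B^\dagger$ outside $G$ such that
\[
\|B-B^\dagger\|_\infty\le C\sqrt\eps,\qquad v(B,\tau)=v^\dagger\ \text{ in }\Omega\setminus G\text{ and on }\partial\Omega .
\]
\end{theorem}
\begin{proof}
We may assume $\eps>0$. Let $b=-(\tau-\tau^\dagger)S_\Gamma(v^\dagger)$. By \eqref{Compatible}, the functional $(b,\cdot)_\Gamma$ on the rigid motions vanishes on the kernel of the form $(\omega\cdot n,\omega'\cdot n)_\Gamma$. Hence there is a rigid motion $\omega_0$ of size $O(\eps)$ such that $(b+(\omega_0\cdot n)n,\cdot)_\Gamma$ vanishes on all rigid motions. The added term is zero on $V$. Lemma \ref{Stress} on $G$ gives a continuous $T_1:G\to\Sy$ with
\[
|T_1|\le C\eps,\qquad(T_1,D\phi)_G=(b,\phi)_\Gamma\quad\text{for all }\phi\in V .
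\]
Let $\eta^\dagger=B^\dagger(|Dv^\dagger|^2+\delta^2)^{(p-2)/2}+2\mu_0$ on $G$. The pair $(Dv^\dagger,\eta^\dagger Dv^\dagger+T_1)$ is bounded and continuous on $G$, and its defect $\theta$ is less than $C\eps$. For small $\eps_0$, Lemma \ref{Small} gives a correction $(w,Y)$ that vanishes outside $G$, such that $v=v^\dagger+w$ satisfies
\[
\eta Dv=\eta^\dagger Dv^\dagger+T_1+Y,\qquad|Dw|+|\eta-\eta^\dagger|\le C\sqrt\eps\qquad\text{in }G .
\]
Define $B$ by \eqref{DefB} in $G$, and let $B=B^\dagger$ elsewhere. Since $|Dv^\dagger|$ is bounded away from zero on $G$, we have $|B-B^\dagger|\le C\sqrt\eps$. For small $\eps_0$, $B$ is a rheology. Finally, all $\phi\in V$ satisfy
\[
(BS_\Omega(Dv)+2\mu_0Dv,D\phi)=\ell_{v^\dagger,\tau^\dagger}(\phi)+(b,\phi)_\Gamma=\ell_{v^\dagger,\tau}(\phi).
\]
Lemma \ref{Reduction} gives $v=v(B,\tau)$.
\end{proof}

The domain $G$ may be an arbitrarily thin layer of basal ice, with constants that depend on $G$. Condition \eqref{Compatible} is void if no nonzero rigid motion is tangent to $\Gamma$.

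\section{Conclusion}
In three dimensions and with an unrestricted scalar rheology, the energy balance decides which kinematically admissible Lipschitz boundary velocities the unregularized equations attain. It also describes the closure of the set of states of the regularized equations. In the setting of Corollary \ref{Surface}(b), a surface velocity that is compatible with one friction coefficient is compatible with all of them. What an inversion learns about the friction in that setting comes from the bounds and the regularity imposed on the rheology.

Three questions remain open. We do not know whether Theorem \ref{Main} holds in two dimensions, where Remark \ref{TwoD} obstructs our proof. We do not know when an exact fit is possible with a rheology in $H^1(\Omega)$, for which we obtain only approximation. Finally, it would be useful to determine the smallest contrast $C_*/c_*$ that given data require.

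\end{document}
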